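# Potential Theory Classifies the Effects of Coupling Asymmetry on Two-Layer Consensus Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two networks are coupled so that one has more influence than the other, their rate of consensus can depend on the asymmetry $\delta\in[-1,1]$ in many ways. Song and Taylor recorded five of them. Here, we determine all of them, up to uniform approximation, for weighted layers of unrestricted size. For directed layers at a fixed coupling strength $\omega$, a continuous function of $\delta$ is a limit of convergence rates if and only if it is at most $2\omega$ and extends to a superharmonic function on the complex plane that stays above an explicit floor. A plurisubharmonic criterion describes the joint dependence on $\omega$ and $\delta$ for $|\delta|<1$. For undirected layers at fixed $\omega$, the limits are lower envelopes of a three-parameter family, capped at $2\omega$, and they are unimodal. As an application, we show that directed layers can have any finite number of arbitrarily narrow peaks, but not arbitrarily steep cliffs. As $\rho/\omega\to0$, a rate that is at least $\rho$ for all $\delta\ge0$ cannot become negligible compared with $\rho$ until $-\delta$ reaches $(2/\pi)\sqrt{2\rho/\omega}$, to leading order. The constant $2/\pi$ is sharp.

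## 1 Introduction

Diffusion and consensus over multiplex networks are governed by supraLaplacian matrices [2], [3], [4]. The convergence rate is $\mathrm{Re}(\lambda_2)$, where $\lambda_2$ is the eigenvalue with second-smallest real part. For undirected, symmetrically coupled layers, this rate is nondecreasing in the coupling strength $\omega$ and approaches that of the averaged network [2], [3]. Directed layers can instead converge fastest at an intermediate coupling [5], and conditions for this effect were studied in [6].

Song and Taylor [1] added an *asymmetry parameter* $\delta$ that lets one layer influence the other more strongly. They exhibited five shapes for the curve $\delta\mapsto\mathrm{Re}(\lambda_2)$: monotone, smoothly peaked, nonsmoothly peaked, increasing in $|\delta|$, and decreasing in $|\delta|$. They also gave a sufficient condition for an interior optimum as $\omega\to\infty$, and they noted that their list of shapes is incomplete. This suggests an inverse problem. *Which curves can be the convergence rate of two coupled networks? Is any shape forbidden, however large and carefully designed the layers are?*

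Here, we solve this problem up to uniform approximation. For directed layers, the answer appears when $\delta$ is allowed to be complex. The rate of every network extends to a superharmonic function that lies above a floor independent of the network. Our main result is the converse: apart from the elementary bound $\mathrm{Re}(\lambda_2)\le2\omega$, there is no other constraint. Extremal questions about networks of all sizes thereby become obstacle problems in the plane, and we solve one of them explicitly.

The closest earlier work lies outside network science. Randomly switched linear systems can pass repeatedly between stability and instability as the switching rate varies [7]. Subharmonicity of the spectral radius is due to Vesentini [8], and Słodkowski [9] proved a converse for unrestricted holomorphic families of operators. Boyle and Handelman [10] characterized the nonzero spectra of single primitive matrices. In our problem, the matrices are finite, their signs are constrained, and the way the parameters enter is prescribed. We know of no earlier characterization in this setting.

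Our construction uses several known ideas. We approximate plurisubharmonic functions following Demailly [11], by means of the Ohsawa–Takegoshi theorem [12]. Fourier–Laplace transforms with prescribed plurisubharmonic growth were studied in [13]. Our layers act as automata that observe a random input of unknown bias, in the spirit of [14].

This paper is organized as follows. Sec. 2 defines the model, and Sec. 3 treats undirected layers. Sec. 4 presents the characterizations for directed layers, which we apply in Sec. 5. A discussion is given in Sec. 6, and the main proofs are in the appendices.

## 2 Model

### 2.1 Two Asymmetrically Coupled Layers

A *network* consists of two layers on the same $N\ge2$ nodes. Layer $\sigma\in\{1,2\}$ has weights $A^{(\sigma)}_{vw}\ge0$ and Laplacian
$$(\mathbf L^{(\sigma)}x)_v=\sum_wA^{(\sigma)}_{vw}(x_v-x_w).$$
The weights need not be symmetric unless we call the layer undirected. Following [1], consensus evolves by $\dot x=-\mathbb L(\omega,\delta)x$, where $\omega>0$, $\delta\in[-1,1]$, and
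$$
\mathbb L(\omega,\delta)=\begin{pmatrix}\mathbf L^{(1)}+a\mathbf I&-a\mathbf I\\-b\mathbf I&\mathbf L^{(2)}+b\mathbf I\end{pmatrix},\qquad a=\omega(1-\delta),\quad b=\omega(1+\delta).\tag{1}
$$

The vectors that are constant within each layer form an invariant plane with eigenvalues $0$ and $2\omega$. Let $\mathbb M$ be the map induced on the quotient by this plane. Then
$$
\mathrm{Re}(\lambda_2)=\min\Big\{2\omega,\ \min_{\lambda\in\operatorname{spec}\mathbb M}\mathrm{Re}\,\lambda\Big\}.\tag{2}
$$

### 2.2 Attainable Profiles and Landscapes

At fixed $\omega$, the *profile* of a network is the function $\delta\mapsto\mathrm{Re}(\lambda_2)$ on $[-1,1]$. An *attainable profile* is a uniform limit of profiles. The *landscape* of a network is its rate as a function of $(\omega,\delta)$ on $\mathcal S=(0,\infty)\times(-1,1)$. An *attainable landscape* is a locally uniform limit of landscapes.

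Requiring strongly connected layers would not change these classes. Adding the same weak complete graph to both layers shifts the spectrum of $\mathbb M$ by an arbitrarily small constant.

We will use the coordinates
$$
z=ab=\omega^2(1-\delta^2),\qquad y=\omega\delta,\tag{3}
$$
so that $a=\omega-y$, $b=\omega+y$ and $\omega^2=z+y^2$.

## 3 Effects of Asymmetry for Undirected Layers

For $\alpha_1,\alpha_2\ge0$ and $c\in[0,1]$, define
$$
e_{\alpha_1,\alpha_2,c}(\delta)=\lambda_{\min}\begin{pmatrix}\alpha_1+a&-c\sqrt{ab}\\-c\sqrt{ab}&\alpha_2+b\end{pmatrix}.
$$
This describes one mode in each layer, with decay rates $\alpha_1,\alpha_2$ and overlap $c$.

**Theorem 3.1.** *Fix $\omega>0$. A continuous function $r$ on $[-1,1]$ is a uniform limit of profiles of networks with undirected layers if and only if*
$$
r=\min\Big\{2\omega,\ \inf_{(\alpha_1,\alpha_2,c)\in\mathcal F}e_{\alpha_1,\alpha_2,c}\Big\}\tag{4}
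$$
*for some $\mathcal F\subset[0,\infty)^2\times[0,1]$. Every such $r$ is unimodal, meaning that each set $\{r\ge\lambda\}$ is an interval or is empty.*

The proof is in Appendix C. In particular, two separated optima require a directed layer, at every coupling strength.

## 4 Theoretical Results for Directed Layers

### 4.1 Theory for Fixed Coupling Strength

For $\delta\in\mathbb C$, define the *floor*
$$
f_\omega(\delta)=\omega\Big(1-\sqrt{|1-\delta^2|+(\mathrm{Re}\,\delta)^2}\Big).
$$
It vanishes on $[-1,1]$. Since $|1-\delta^2|\ge\mathrm{Re}(1-\delta^2)$, we also have
$$
f_\omega(\delta)\le\omega\Big(1-\sqrt{1+(\mathrm{Im}\,\delta)^2}\Big)\le0.\tag{5}
$$

**Theorem 4.1.** *Fix $\omega>0$. A continuous function $r$ on $[-1,1]$ is an attainable profile if and only if $r\le2\omega$ and $r$ extends to a superharmonic function $\tilde r$ on $\mathbb C$ with $\tilde r\ge f_\omega$.*

Consequently, attainable profiles are closed under finite minima and under convex combinations.

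### 4.2 Joint Effects of Strength and Asymmetry

Recall that an upper semicontinuous function on $\mathbb C^2$ is *plurisubharmonic* if it is subharmonic on each complex line. We allow the constant $-\infty$. Define
$$
\Psi(z,y)=\sqrt{|z|+(\mathrm{Re}\,y)^2}.
$$
This function is uniformly continuous, and it equals $\omega$ at the physical points (3). It is plurisubharmonic because it is the maximum of $c_1|z|^{1/2}+c_2\,\mathrm{Re}\,y$ over real unit vectors $(c_1,c_2)$ with $c_1\ge0$.

**Theorem 4.2.** *A continuous function $r$ on $\mathcal S$ is an attainable landscape if and only if*
$$
r(\omega,\delta)=\min\big\{2\omega,\ \omega-U\big(\omega^2(1-\delta^2),\omega\delta\big)\big\}
$$
*for a plurisubharmonic function $U\le\Psi$ on $\mathbb C^2$.*

We prove necessity in Appendix A and sufficiency in Appendix B. The idea behind sufficiency is as follows. A random walker with generator $-\mathbb L$ switches layers at rates $a$ and $b$. After normalization, the mean of a bounded statistic of its switching history is an entire function of $(z,y)$ with growth governed by $\Psi$. Conversely, essentially every entire function with that growth arises in this way. We build acyclic layers that compute the required statistics and have no slow modes of their own. Weak feedback edges then turn the means into eigenvalues.

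## 5 Application: Designing the Response to Asymmetry

### 5.1 Arbitrary Shapes and Many Optima

**Corollary 5.1.**

*(a) Let $g\ge0$ be continuous on $[-1,1]$ and let $\varepsilon>0$. For each sufficiently large $\omega$, some network has a profile within $\varepsilon$ of $g$.*

*(b) For any $\omega>0$ and finite $S\subset[-1,1]$, there are networks whose profiles tend to $2\omega$ on $S$ and to $0$ locally uniformly off $S$.*

*(c) The statement in (b) holds for landscapes and any finite $S\subset\mathcal S$.*

*Proof.* (a) Set
$$
\tilde r(\delta)=\min_{s\in[-1,1]}\Big[g(s)+\omega\big(1-\sqrt{1-s^2}\,|1-\delta^2|^{1/2}-s\,\mathrm{Re}\,\delta\big)\Big].
$$
This is a continuous minimum of superharmonic functions, so it is superharmonic. The Cauchy–Schwarz inequality gives $\tilde r\ge f_\omega$. For $\delta\in[-1,1]$, the bracket equals $g(s)+\omega[1-\cos(\arcsin\delta-\arcsin s)]$. Hence $\tilde r\le g$ there, and $\tilde r\to g$ uniformly as $\omega\to\infty$. Theorem 4.1 applies once $2\omega\ge\max g$.

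(b) For $0<\theta\le\omega/(|S|+1)$, take
$$\tilde r(\delta)=\min\Big\{2\omega,\ -\theta\sum_{s\in S}\log\frac{|\delta-s|}4\Big\}.$$
This superharmonic function is nonnegative for $|\delta|\le3$. For $|\delta|>3$, it is at least $-\omega(|\delta|-2)\ge f_\omega(\delta)$. Apply Theorem 4.1 and let $\theta\to0$.

(c) Let $(z_j,y_j)$ be the points of $S$. For large $C$, the function
$$U_1=C^{-1}\sum_j\log\big(|z-z_j|^2+|e^y-e^{y_j}|^2\big)-1$$
is plurisubharmonic and at most $\Psi$. Apply Theorem 4.2 to $(1-\theta)\Psi+\theta U_1$ and let $\theta\to0$. ∎

### 5.2 The Steepest Possible Cliff

By part (b), fast convergence at finitely many values of $\delta$ gives no network-independent guarantee at any other value. Fast convergence on an interval does. Suppose that a design achieves rate $\rho>0$ whenever layer 1 has at least equal influence, that is, for all $\delta\in[0,1]$. How much can be lost if the bias is slightly reversed?

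Define $h(x)=0$ for $x\ge2/\pi$. For $0<x<2/\pi$, define $h(x)>0$ by
$$
x=\frac2\pi(1-\vartheta\cot\vartheta),\qquad h(x)=1-\frac2\pi\big(\vartheta+\cot\vartheta-\vartheta\cot^2\vartheta\big),\qquad0<\vartheta<\frac\pi2.\tag{6}
$$

**Theorem 5.2.** *Fix $x>0$, and let $\ell=\sqrt{2\rho/\omega}$. Among all networks whose profile $r$ satisfies $r\ge\rho$ on $[0,1]$, the infimum of $r(-x\ell)/\rho$ tends to $h(x)$ as $\rho/\omega\to0$.*

The proof is in Appendix D. To leading order, the design therefore has a safety margin of $(2/\pi)\sqrt{2\rho/\omega}$, whatever the size and topology of its layers. No larger margin holds for all networks.

## 6 Discussion

Theorems 3.1 and 4.1 complete the taxonomy begun in [1], up to uniform approximation. Undirected layers give a single interval of optima. Directed layers give a much larger class, which is limited by one potential-theoretic condition. That condition fades as $\omega\to\infty$, by Corollary 5.1(a), and Theorem 5.2 identifies the scale $\omega^{-1/2}$ on which it still acts.

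Our constructions use weighted layers that may be very large, and we give no bound on their size. Uniform approximation also cannot distinguish a smooth peak from a nonsmooth one. It would be interesting to determine how many nodes a given profile requires, and which profiles survive for unweighted layers of bounded degree.

## Appendix A: Necessity in Theorems 4.1 and 4.2

**Lemma A.1.** *Every network has a continuous plurisubharmonic function $U\le\Psi$ such that $\mathrm{Re}(\lambda_2)=\min\{2\omega,\omega-U(z,y)\}$ for all $\omega>0$ and $\delta\in[-1,1]$.*

*Proof.* Let $B_\sigma$ be the map that $\mathbf L^{(\sigma)}$ induces on $\mathbb C^N/\mathbb C\mathbf 1$. The characteristic polynomial of $\omega-\mathbb M$ is
$$
\det\big[(s-y+B_1)(s+y+B_2)-z\big].\tag{A.1}
$$
For complex $(z,y)$, let $U(z,y)$ be the largest real part of a root $s$. Then $U$ is continuous, and it is the logarithm of the spectral radius of
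$$\exp\begin{pmatrix}y-B_1&z\\1&-y-B_2\end{pmatrix}.$$
The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [8], so $U$ is plurisubharmonic. The formula for the rate follows from (2).

The matrices $e^{-t\mathbf L^{(\sigma)}}$, $t\ge0$, are stochastic. In the quotient of the maximum norm, we therefore have $\|(w+B_\sigma)^{-1}\|\le1/\mathrm{Re}\,w$ for $\mathrm{Re}\,w>0$. If a root satisfies $\mathrm{Re}\,s>|\mathrm{Re}\,y|$, then $z(s+y+B_2)^{-1}(s-y+B_1)^{-1}$ has eigenvalue $1$. Taking norms gives $(\mathrm{Re}\,s)^2-(\mathrm{Re}\,y)^2\le|z|$. Thus $U\le\Psi$. ∎

We now pass to limits, using two standard facts [15].

1. If plurisubharmonic functions $u_n$ are locally uniformly bounded above, then the upper semicontinuous regularization $(\limsup u_n)^*$ is plurisubharmonic.
2. Let $J$ be a closed radius of a disc. If $u$ is subharmonic near the closed disc, with $u\le C$ on the disc and $u\le0$ on $J$, then $u\le C\eta$. Here $C\ge0$, and $\eta$ is the harmonic measure of the circle in the slit disc, extended by zero on $J$. It tends to zero at the center.

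Suppose that landscapes $r_n$ converge locally uniformly to $r$. Take $U_n$ from Lemma A.1 and put $U=(\limsup U_n)^*\le\Psi$. On $\mathcal S$ we have $\max\{U_n,-\omega\}\to\omega-r$, so $\max\{U,-\omega\}\ge\omega-r$.

For the reverse inequality, fix $P\in\mathcal S$ and $\varepsilon>0$. On a small real square around $P$ in the coordinates $(z,y)$, we have $U_n\le(\omega-r)(P)+\varepsilon$ for all large $n$. Applying fact 2 in each variable gives
$$U_n(z,y)\le(\omega-r)(P)+\varepsilon+C\eta_1(z)+C\eta_2(y)$$
on a complex bidisc centered at $P$, with $C$ independent of $n$. Hence $U(P)\le(\omega-r)(P)$. Since $r\le2\omega$, this proves necessity in Theorem 4.2.

For Theorem 4.1, apply the same argument in one variable to
$$u_n(\delta)=\max\{U_n(\omega^2(1-\delta^2),\omega\delta),-\omega\}\le\omega-f_\omega(\delta).$$
The endpoints $\pm1$ are covered, because fact 2 needs only a radius. The required extension is $\tilde r=\omega-(\limsup u_n)^*$. ∎

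## Appendix B: Sufficiency in Theorems 4.1 and 4.2

We treat both theorems together. In the *profile case*, let $K=\{\omega\}\times[-1,1]$. In the *landscape case*, let $K$ be any compact subset of $\mathcal S$. We identify points of $K$ with their coordinates $(z,y)$. Given $0<\varepsilon<1$, we construct a network whose rate is within $3\varepsilon$ of $r$ on $K$.

### B.1 Approximation by Entire Functions

Call an entire function $G$ on $\mathbb C^2$ *$\tau$-admissible* if it is real on $\mathbb R^2$, satisfies
$$
|G(z,y)|\le e^{\tau\Psi(z,y)}(1+|y|)^{-2},\tag{B.1}
$$
and has $G(0,-\omega)=0$ in the profile case, or $G(0,\cdot)\equiv0$ in the landscape case. If $G$ is $\tau$-admissible, then $G^\nu$ is $\nu\tau$-admissible for every positive integer $\nu$.

We use the following form of the extension theorem [12]. Let $n\in\{0,1\}$, let $\phi$ be plurisubharmonic on $\mathbb C^n\times\mathbb C$, and let $g$ be entire on $\mathbb C^n$. If the right side below is finite, then there is an entire $G$ with $G(\cdot,0)=g$ and
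$$
\int_{\mathbb C^{n+1}}\frac{|G|^2e^{-\phi}}{(1+|w|^2)^2}\le C_0\int_{\mathbb C^n}|g|^2e^{-\phi(\cdot,0)}.\tag{B.2}
$$
Here $w$ is the last coordinate and $C_0$ is absolute. For $n=0$, the right-hand integral is evaluation at a point.

**Lemma B.1.** *Let $P=(\omega_0,\delta_0)\in K$ satisfy $\delta_0\ge0$ and $r(P)<2\omega_0$. There are $\tau>0$ and a $\tau$-admissible $G$ such that*
$$
|G|\le e^{\tau(\omega-r+\varepsilon)}\ \text{ on }K,\qquad|G|>e^{\tau(\omega-r-\varepsilon)}\ \text{ at }P.\tag{B.3}
$$

*Proof.* In the profile case, set $u(y)=\omega-\tilde r(y/\omega)$ and $V=\Psi$. In the landscape case, set $u(y)=U(\omega_0^2-y^2,y)$ and $V=U$. In both cases, $u$ is subharmonic and $u(y)\le V(\omega_0^2-y^2,y)$. Also, $u(y_0)=\omega_0-r(P)$ at $y_0=\omega_0\delta_0$.

Let $s$ be large. By (B.2) with $n=0$, there is an entire $g$ with
$$g(y_0)=e^{su(y_0)},\qquad\int_{\mathbb C}|g|^2e^{-2su}(1+|y|^2)^{-2}\le C.$$
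Constants $C$ in this proof do not depend on $s$. Next, apply (B.2) in the volume-preserving coordinates $(y,w)$, where $w=z+y^2-\omega_0^2$, with $\phi=2sV+2\log(1+|y|^2)$. This extends $g$ from the parabola $w=0$ to an entire $G_0$ with
$$\int_{\mathbb C^2}|G_0|^2e^{-2sV}(1+|y|^2)^{-2}(1+|w|^2)^{-2}\le C.$$

We apply the mean value inequality on balls of a small radius that does not depend on $s$. Since $V\le\Psi$ and $\Psi$ is uniformly continuous,
$$|G_0|\le Ce^{s(\Psi+\varepsilon/3)}(1+|z|)^2(1+|y|)^6\quad\text{on }\mathbb C^2.$$
We also have
$$|G_0|\le Ce^{s(\omega-r+\varepsilon/3)}\quad\text{on }K.$$
In the landscape case, this holds because $U$ is upper semicontinuous and is bounded on the compact set $K$ by the continuous function $\omega-r$. A single radius therefore ensures $U\le(\omega-r)(P')+\varepsilon/3$ on the ball around each $P'\in K$. In the profile case, use the same argument in one variable for $u$ and $g$.

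Averaging $G_0(z,y)$ with $\overline{G_0(\bar z,\bar y)}$ makes it real on $\mathbb R^2$. This preserves both bounds and the value at $P$. Finally, set
$$G=e^{-2s\varepsilon/3}\,Q\cdot\Big(\frac{\sinh y}{y}\Big)^9G_0,\qquad\tau=s+10,$$
where $Q=\omega+y$ in the profile case and $Q=z$ in the landscape case. We have $|\sinh y/y|\le Ce^{\Psi}/(1+|y|)$, $(1+|z|)^3\le Ce^\Psi$, and $Q(P)\neq0$. Hence (B.1) and (B.3) hold for large $s$. ∎

### B.2 Bounded Statistics of the Switching History

Let $\sigma_t$ start in layer 1, jump from 1 to 2 at rate $a$, and jump back at rate $b$. On the event $\sigma_t=1$, let $2n$ be the number of jumps. Let $p$ and $q$ be the times spent in layers 1 and 2, and put $\xi=p-q$. Then $p+q=t$ and $ap+bq=\omega t-y\xi$.

For $n\ge1$, the time $p$ is divided among $n+1$ sojourns and $q$ among $n$ sojourns. The volume of these divisions is
$$W_n(p,q)=\frac{p^nq^{n-1}}{n!\,(n-1)!}.$$
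Thus, for any uniformly bounded measurable functions $\varphi_n$,
$$
\mathbb E[\varphi_n(p,q);\sigma_t=1]=e^{-\omega t}\Big(\varphi_0(t,0)e^{ty}+\frac12\sum_{n\ge1}z^n\int_{-t}^t\varphi_nW_ne^{\xi y}\,d\xi\Big).\tag{B.4}
$$

**Lemma B.2.** *Let $G$ be $\tau$-admissible. There are real functions $\varphi_n(p,q)$, defined for $t=p+q\ge\tau$, with $|\varphi_n|\le10t$ and*
$$
\big|\mathbb E[\varphi_n(p,q);\sigma_t=1]-e^{-\omega t}G(z,y)\big|\le te^{-2\omega t}\quad\text{on }K.
$$
*The function $\varphi_0$ is a continuous function of $t$ alone, and the others are continuous for $p,q>0$.*

*Proof.* Write $G=\sum_{n\ge0}z^ng_n(y)$, and define
$$\psi_n(\xi)=\frac1{2\pi i}\int_{\mathrm{Re}\,y=\eta}g_n(y)e^{-\xi y}\,dy.$$
By (B.1), this is a real continuous function that does not depend on $\eta\in\mathbb R$. Cauchy's estimate on $|z|=\gamma^2$ gives
$$
|\psi_n(\xi)|\le\pi^{-1}\gamma^{-2n}\exp\big(\tau\sqrt{\gamma^2+\eta^2}-\xi\eta\big)\qquad(\gamma>0).\tag{B.5}
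$$
Letting $\eta\to\pm\infty$ shows that $\psi_n$ is supported in $[-\tau,\tau]$. Fourier inversion gives $g_n(y)=\int\psi_n(\xi)e^{\xi y}d\xi$. Taking $\eta=0$ and $\gamma\to0$ gives $|\psi_0|\le1$.

Let $n\ge1$, $p,q>0$ and $t=p+q\ge\tau$. We may replace $\tau$ by $t$ in (B.5). The minimum of the exponent over $\eta$ is then $\gamma\sqrt{t^2-\xi^2}=2\gamma\sqrt{pq}$. Choosing $\gamma=n/\sqrt{pq}$ and using $n!\le e\sqrt n\,(n/e)^n$, we obtain
$$
|\psi_n(p-q)|\le\pi^{-1}(e/n)^{2n}(pq)^n\le3q\,W_n(p,q).\tag{B.6}
$$

In the landscape case, $g_0=0$. Take $\varphi_0=0$ and $\varphi_n=2\psi_n/W_n$ for $n\ge1$. Then (B.4) equals $e^{-\omega t}G$ exactly.

In the profile case, we must also represent $g_0$. Let $\kappa_t$ solve
$$\omega^2\kappa_t-\kappa_t''=\psi_0\ \text{ on }[-t,t],\qquad\kappa_t(\pm t)=0.$$
The maximum principle gives $|\kappa_t(\xi)|\le(t^2-\xi^2)/2=2pq$. Hence the numbers $c_\pm=\mp\kappa_t'(\pm t)$ satisfy $|c_\pm|\le t$. Integration by parts gives
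$$g_0(y)=(\omega^2-y^2)\int_{-t}^t\kappa_t(\xi)e^{\xi y}d\xi+c_+e^{ty}+c_-e^{-ty}.$$
Since $g_0(-\omega)=0$, it follows that $|c_-|\le te^{-2\omega t}$. Take
$$\varphi_0=c_+,\qquad\varphi_1=2(\psi_1+\kappa_t)/W_1,\qquad\varphi_n=2\psi_n/W_n\quad(n\ge2).$$
These functions have the stated continuity, and they are bounded by $10t$ by (B.6). On $K$ we have $\omega^2-y^2=z$. Thus (B.4) differs from $e^{-\omega t}G$ by $|c_-|e^{-(\omega+y)t}\le te^{-2\omega t}$. In both cases, we set $\varphi_n=0$ when $n\ge1$ and $pq=0$. ∎

### B.3 Construction of the Layers

Suppose that we are given $m\ge1$ admissible functions. The network has a root $*$ and one block of nodes for each function. Put $\beta=\varepsilon/(2m)$ and let $R$ be large. Fix a nonzero continuous function $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$.

The block for a $\tau$-admissible $G$ consists of the triples $v=(j,k,l)$ of nonnegative integers with $l\le j+k\le\lceil R(\tau+1)\rceil$. Its *origin* is $o=(0,0,0)$. The successors of $v$ in layers 1 and 2 are
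$$v^1=(j+1,k,l'),\qquad v^2=(j,k+1,l''),$$
where $l'$ and $l''$ are the least even and least odd integers that are at least $l$. On the last level of $j+k$, both successors are replaced by $*$.

Using Lemma B.2, define
$$u^{(1)}_v=\frac{\chi\big((j+k)/R-\tau\big)\,\varphi_{l/2}(j/R,k/R)}{10(\tau+1)}\quad\text{for even }l.$$
Set $u_v^{(1)}=0$ for odd $l$, and $u_v^{(2)}=0$ for all $v$. Then $|u_v^{(\sigma)}|\le1$.

Let $o_1,\dots,o_m$ be the origins. For $v$ in a block with origin $o$, put
$$
(\mathbf L^{(\sigma)}x)_v=R(x_v-x_{v^\sigma})+\beta\sum_{i=1}^m(2x_v-x_{o_i}-x_*)-\beta u^{(\sigma)}_v(x_o-x_*).\tag{B.7}
$$
For $v=*$, keep only the middle term. The last term changes two background weights to $\beta(1+u_v^{(\sigma)})$ and $\beta(m-u_v^{(\sigma)})$. Both are nonnegative, so (B.7) defines two Laplacians.

Set $\Lambda=\max_K2\omega$, and assume $R\ge2\Lambda+2$.

**Lemma B.3.** *The map $\mathbb M$ is a direct sum over the blocks. In the half-plane $\mathrm{Re}\,\lambda\le2\omega$, the eigenvalues of the block for $G$ are the solutions of $F_R(\lambda)=1$, where $F_R$ is continuous and is real for real $\lambda$. For all large $R$, we have $|F_R-F|\le1/5$ on this half-plane at every point of $K$, where*
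$$
F(\lambda)=\frac{\beta\,G(z,y)}{10(\tau+1)}\int\chi(t-\tau)\,e^{(\lambda-\varepsilon-\omega)t}\,dt.\tag{B.8}
$$

*Proof.* In the quotient coordinates $\tilde x_v=x_v-x_*$, with $\tilde x_*=0$, the map (B.7) becomes
$$R(\tilde x_v-\tilde x_{v^\sigma})+\varepsilon\tilde x_v-\beta u_v^{(\sigma)}\tilde x_o.$$
Thus the blocks decouple, and each has the form $M_0+\varepsilon-\beta ue^{\mathrm T}$. Here $e$ selects the origin in layer 1.

The matrix $-M_0$ generates a walk $(X_t,\sigma_t)$. The walk switches layers as in Sec. B.2, moves to its current successor at the ticks of an independent rate-$R$ Poisson clock, and is killed at $*$. Ordering nodes by $j+k$ shows that $M_0$ has only the eigenvalues $R$ and $R+2\omega$. The determinant formula for a rank-one perturbation therefore gives the first claims, with
$$F_R(\lambda)=\beta e^{\mathrm T}(M_0+\varepsilon-\lambda)^{-1}u=\beta\int_0^\infty e^{(\lambda-\varepsilon)t}\,\mathbb E[u^{(1)}_{X_t};\sigma_t=1]\,dt.$$
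The walk starts at $(o,1)$. Since $\chi$ vanishes on and beyond the last level, we may ignore killing and let the counters $(j,k,l)$ run forever.

Fix $t$ and a switching history. As $R\to\infty$, every sojourn contains a tick with probability tending to one, and then $l$ equals the number of switches. Also, $(j/R,k/R)\to(p,q)$ in probability. By continuity and boundedness,
$$\mathbb E[u^{(1)}_{X_t};\sigma_t=1]\longrightarrow\frac{\chi(t-\tau)}{10(\tau+1)}\,\mathbb E[\varphi_n(p,q);\sigma_t=1],$$
where the limit is zero for $t\le\tau$. This convergence is uniform on $K$. Indeed, the law of the history has density at most $e^{\Lambda t}$ with respect to the law in which both switching rates equal $\Lambda$.

For $\mu=2\Lambda+2\le R$, Markov's inequality gives
$$\big|\mathbb E[u^{(1)}_{X_t};\sigma_t=1]\big|\le\mathbb P\big(\mathrm{Poisson}(Rt)\le R(\tau+1)\big)\le e^{\mu(\tau+1)-Rt(1-e^{-\mu/R})}\le e^{\mu(\tau+1)-(\Lambda+1)t}.$$
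By dominated convergence, $F_R$ converges uniformly over $K$ and $\mathrm{Re}\,\lambda\le2\omega$. By Lemma B.2, its limit differs from $F$ by at most $\beta/10\le1/10$. ∎

### B.4 Location of the Eigenvalues

Apply Lemma B.1 at each point of the compact set $K'=\{P\in K:r\le2\omega-3\varepsilon\}$. At points with $\delta_0<0$, apply it after reflecting $\delta\mapsto-\delta$, and exchange the two layers in the corresponding block. This is allowed because the hypotheses are invariant under reflection and the middle term of (B.7) is the same in both layers. We suppress the reflection in the notation.

By compactness, we obtain finitely many pairs $(G_i,\tau_i)$. Each satisfies the upper bound in (B.3), and at each point of $K'$ at least one satisfies the lower bound. If $K'$ is empty, use the single pair $(0,1)$.

Build the network from the pairs $(G_i^\nu,\nu\tau_i)$, with $\nu$ even, and let $F_i$ be the functions (B.8). With positive constants $c,C$ that depend neither on $\nu$ nor on the point of $K$, we have
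$$|F_i(\lambda)|\le Ce^{-\varepsilon\nu\tau_i}\quad\text{for every }i\text{ when }\mathrm{Re}\,\lambda\le r-\varepsilon,$$
$$F_i(r+3\varepsilon)\ge c\,\nu^{-1}e^{\varepsilon\nu\tau_i}\quad\text{for some }i\text{ at each point of }K'.$$
Choose $\nu$ so that the first bound is below $1/2$ and the second is above $2$. Then choose $R$ large enough for Lemma B.3 to apply to all blocks.

It follows that $\mathbb M$ has no eigenvalue with real part at most $r-\varepsilon$. At each point of $K'$, the intermediate value theorem gives a real eigenvalue below $r+3\varepsilon$. Off $K'$, we have $2\omega<r+3\varepsilon$. Since $r\le2\omega$, (2) yields
$$r-\varepsilon\le\mathrm{Re}(\lambda_2)\le r+3\varepsilon\quad\text{on }K.$$
This completes the proofs of Theorems 4.1 and 4.2. ∎

## Appendix C: Derivation of Theorem 3.1

*Necessity.* By (A.1), for undirected layers $\mathbb M$ has the same spectrum as the symmetric matrix
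$$\begin{pmatrix}\mathbf L^{(1)}+a&-\sqrt{ab}\\-\sqrt{ab}&\mathbf L^{(2)}+b\end{pmatrix}\quad\text{on }\mathbf 1^\perp\oplus\mathbf 1^\perp.\tag{C.1}$$
Every vector has the form $(s_1f,s_2g)$, with $f,g$ unit vectors and $c=f^{\mathrm T}g\ge0$. Minimizing the Rayleigh quotient first over $(s_1,s_2)$ gives (4), with $\alpha_1=f^{\mathrm T}\mathbf L^{(1)}f$ and $\alpha_2=g^{\mathrm T}\mathbf L^{(2)}g$.

If $\|r_n-r\|_\infty\le\varepsilon_n\to0$, then $r=\min\{2\omega,\inf_n(r_n+\varepsilon_n)\}$. Adding $\varepsilon_n$ to $e_{\alpha_1,\alpha_2,c}$ amounts to adding it to both $\alpha_1$ and $\alpha_2$. Hence limits also have the form (4).

*Sufficiency.* By compactness and continuity, we may assume that $\mathcal F$ is finite and its overlaps are rational. We may also assume that it is nonempty, by adding $(2\omega,2\omega,0)$.

For each triple, choose a finite node set carrying $\pm1$-valued functions $f,g$ with mean zero, such that $fg$ has mean $c$. Let $\Pi$ average over all nodes, and let $\Pi_f$ and $\Pi_g$ average over the level sets of $f$ and $g$. Use the undirected Laplacians
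$$\alpha_1(\mathbf I-\Pi)+R(\mathbf I-\Pi_f),\qquad\alpha_2(\mathbf I-\Pi)+R(\mathbf I-\Pi_g),$$
and take the Cartesian product over $\mathcal F$ in each layer.

As $R\to\infty$, the least eigenvalue of (C.1) increases to that of its compression to the kernel of the $R$-term. This kernel is spanned by the products $\prod_{i\in S}f_i$ in layer 1 and $\prod_{i\in S}g_i$ in layer 2, over nonempty $S\subset\mathcal F$. The compression splits into $2\times2$ blocks with parameters $(\sum_S\alpha_1,\sum_S\alpha_2,\prod_Sc)$. Since $e_{\alpha_1,\alpha_2,c}$ is nondecreasing in $\alpha_1,\alpha_2$ and nonincreasing in $c$, singletons give the minimum. The convergence is uniform in $\delta$ by Dini's theorem.

*Unimodality.* The condition $e_{\alpha_1,\alpha_2,c}\ge\lambda$ is equivalent to
$$\alpha_1+a\ge\lambda,\qquad\alpha_2+b\ge\lambda,\qquad(\alpha_1+a-\lambda)(\alpha_2+b-\lambda)-c^2ab\ge0.$$
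The first two conditions are affine in $\delta$. The last expression is an affine function plus $(1-c^2)\omega^2(1-\delta^2)$, so it is concave. Each superlevel set of (4) is therefore an intersection of intervals. ∎

## Appendix D: Derivation of Theorem 5.2

We first solve the limiting obstacle problem. Write $X=X_1+iX_2$, and define the slit domain
$$D=\Big\{|X_2|<1,\ X_1>\tfrac2\pi(X_2\operatorname{artanh}X_2-1)\Big\}\setminus[0,\infty).$$
Let $\Gamma$ be its curved boundary. Put $\Theta(s)=s^2$ for $|s|\le1$, and $\Theta(s)=2|s|-1$ otherwise.

**Lemma D.1.** *There is a continuous superharmonic function $H$ on $\mathbb C$ with $-\Theta(X_2)\le H\le1$. It is harmonic in $D$, equals $1$ on $[0,\infty)$, and equals $-\Theta(X_2)$ everywhere else. Moreover, $H(-x)=h(x)$ for $x>0$.*

*Proof.* For $\mathrm{Re}\,\zeta>0$, set
$$X(\zeta)=\tfrac2\pi(\zeta\operatorname{arccot}\zeta-1),\qquad\Phi(\zeta)=\tfrac2\pi(\zeta^2\operatorname{arccot}\zeta-\zeta+\arctan\zeta).$$
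Differentiation gives $\Phi'=2\zeta X'$. The boundary values at $\zeta=is$ are
$$
\begin{array}{lll}
X=\tfrac2\pi(s\operatorname{artanh}s-1)+is,&\mathrm{Re}\,\Phi=-s^2,&|s|<1,\\[2pt]
X=\tfrac2\pi(s\operatorname{artanh}(1/s)-1),&\mathrm{Re}\,\Phi=1,&|s|>1.
\end{array}
$$
Both $\mathrm{Im}\,X$ and $\mathrm{Re}\,\Phi$ stay bounded near $\pm i$ and $\infty$. By the maximum principle, both have absolute value at most $1$.

Along the positive real axis, $X$ increases from $-2/\pi$ to $0$. Together with the boundary values above, this shows that $X$ maps the boundary of the first quadrant bijectively onto the boundary of $D\cap\{X_2>0\}$ in the sphere. The argument principle, applied to $1/(X+2i)$, shows that $X$ is conformal between these two domains. By reflection, it maps the half-plane conformally onto $D$.

Define $H=\mathrm{Re}\,\Phi\circ X^{-1}$ in $D$, and as stated elsewhere. The boundary values make $H$ continuous. In $D$,
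$$\partial_1H-i\,\partial_2H=2\zeta.$$
On $\Gamma$ we have $\zeta=iX_2$, so this gradient matches that of $-X_2^2$. Off the slit, $H$ is therefore $C^1$ and piecewise smooth with $\Delta H\le0$. On the slit, it takes its maximum value. Hence $H$ is superharmonic.

Since $\partial_1H=2\,\mathrm{Re}\,\zeta>0$ in $D$, integrating horizontally from $\Gamma$ gives $H>-X_2^2$ in $D$. Setting $\zeta=\cot\vartheta$ gives (6). ∎

*Lower bound.* Let $r\ge\rho$ on $[0,1]$ be a profile, with extension $\tilde r$ from Theorem 4.1. Put $Y(X)=\tilde r(\ell X)/\rho$. Since
$$f_\omega(\delta)=-\tfrac\omega2(\mathrm{Im}\,\delta)^2+O(\omega|\delta|^4),$$
we have $Y\ge-X_2^2-o(1)$ on bounded sets as $\ell\to0$, uniformly over networks.

Fix $M>0$ and consider $D_M=D\cap\{X_1<M\}$. For $\ell M\le1$, the superharmonic function $Y-H$ is at least $-o(1)$ on the parts of $\partial D_M$ that lie in the slit or in $\Gamma$. On the remaining part, where $X_1=M$, it is at least $-2-o(1)$. For $0<x<2/\pi$, the minimum principle gives
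$$Y(-x)\ge h(x)-2\eta_M-o(1),$$
where $\eta_M$ is the harmonic measure of that remaining part, seen from $-x$. Because $D$ lies in a strip, $\eta_M\to0$ as $M\to\infty$. This proves the lower bound. For $x\ge2/\pi$, it follows from $r\ge0$.

*Upper bound.* Choose $\ell'>0$ with $\omega\ell'^2=2\rho\sqrt{1+\ell'^2}$, so that $\ell'/\ell\to1$. For $s\ge0$,
$$\frac d{ds}\,\rho\,\Theta(s/\ell')=\frac{\omega\min\{s,\ell'\}}{\sqrt{1+\ell'^2}}\le\frac{\omega s}{\sqrt{1+s^2}}.$$
Integrating and using (5) gives $\rho H(\delta/\ell')\ge f_\omega(\delta)$ on $\mathbb C$.

If $\rho<2\omega$, Theorem 4.1 therefore shows that $\rho H(\delta/\ell')+\varepsilon$ is an attainable profile for all small $\varepsilon>0$. A network that approximates it within $\varepsilon$ has rate at least $\rho$ on $[0,1]$. Its rate at $-x\ell$ is at most $\rho\,h(x\ell/\ell')+2\varepsilon$. Let $\varepsilon\to0$, and then let $\rho/\omega\to0$. ∎
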